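# What Can Be Left to a Self-Interested Clearinghouse?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study opaque announcements when the clearinghouse selects among the announced outcomes according to a fixed but unknown ranking. Individuals have unrestricted strict preferences over their own objects, and feasibility depends only on how many individuals receive each object. For efficient announcements, we find a dichotomy. If the environment contains a conflict over exactly two objects, some opaque announcement is strategy-proof for *every* ranking. Otherwise, every opaque announcement is manipulable for at least one third of the rankings, and this bound is sharp. In school choice with at least as many seats as students, every individually rational and non-wasteful opaque announcement is manipulable for at least half of the rankings. If the clearinghouse there maximizes a sum of independent standard normal match weights, the announcement is manipulable with probability at least $1-\sqrt3/2$, whatever the size of the market.

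## 1 Introduction

A clearinghouse that leaves part of its procedure unspecified keeps some discretion over the outcome. A school district may not say in which order it processes reserved seats, although the order matters (Dur, Kominers, Pathak, & Sönmez, 2018). A university may settle course sizes only after seeing demand. Grigoryan and Möller (2024) model such situations by an *announcement*, which lists the possible outcomes for each profile of reports. They show that, in rich environments, any announcement that leaves a choice is compatible with some manipulable mechanism.

Their argument lets the planner change the selection at one profile while holding it fixed at all others. Such a planner may choose $x$ over $y$ at one profile and $y$ over $x$ at the next. A clearinghouse that uses its discretion to cut costs or to favor certain applicants is more predictable, because it has an objective. We ask what can be left to a planner whose objective is fixed but unknown.

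We give the planner a ranking of the outcomes and let it select the best announced outcome at each profile. An announcement is *safe* if the resulting mechanism is strategy-proof for every ranking. Its *reliability* is the fraction of rankings for which the mechanism is strategy-proof.

As an illustration, suppose that three houses are allocated to Ann, Bob, and Carl. The announcement reads: "Ann chooses first. Bob and Carl then get their favorite remaining houses. If they want the same one, we decide who gets it, and the other gets his next choice." By the theorem of Grigoryan and Möller, this does not guarantee strategy-proofness. Yet it is safe. Once Ann has chosen, only two allocations remain, and the planner's ranking acts as a fixed default between them.

Now add a fourth house, and suppose Ann leaves $a$, $b$, and $c$. Bob and Carl both rank them in this order. Writing Bob's house first, the planner chooses between $(a,b)$ and $(b,a)$. Suppose it ranks $(b,a)$ above $(a,b)$, and $(a,b)$ above $(c,a)$. Then Bob gets $b$ by telling the truth. By naming $c$ as his second choice, he makes himself costly to reject, and he gets $a$.

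Our main result shows that this contrast is general. It covers efficient announcements, with unrestricted strict preferences, under any constraint on the numbers of individuals assigned to the objects. A safe opaque announcement exists exactly when fixing some assignments can leave the remaining individuals in a conflict over two objects. Otherwise, the reliability of an opaque announcement is at most $2/3$, a bound that cannot be improved (Theorem 1). Where safe discretion exists, it concerns only two objects at each profile (Theorem 2). Where it does not, arbitrarily small uncertainty about additive match weights breaks the guarantee, provided that the uncertainty affects the selection (Theorem 3).

For school choice, we weaken efficiency to individual rationality and non-wastefulness. Safe discretion then exists exactly when there are fewer seats than students. With enough seats, the reliability of an opaque announcement is at most $1/2$ (Theorem 4). In that case, a planner with independent standard normal match weights induces a manipulable mechanism with probability above 13 percent (Theorem 5).

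Section 2 sets up the model, and Section 3 proves the dichotomy. Section 4 treats additive objectives and school choice. Section 5 reviews earlier work, and Section 6 concludes.

## 2 Framework

Let $I$ be a set of $n\ge2$ individuals and $O$ a finite set of objects. The set of outcomes is a nonempty set $X\subseteq O^I$, where $x_i$ is the object that $i$ receives at $x$. We assume throughout that $X$ is **anonymous**: permuting the individuals in an outcome gives another outcome. This covers house allocation, school choice, minimum quotas, regional caps, and flexible capacities. It also covers voting, where everyone receives the same object.

Each individual $i$ has a linear order $R_i$ over $O$, with strict part $P_i$, and cares only about her own object. A *problem* is a profile $R=(R_i)_{i\in I}$, and $\mathcal R$ is the set of all problems. An outcome is *efficient* at $R$ if no other outcome gives everyone a weakly better object.

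A mechanism $\varphi:\mathcal R\to X$ is **strategy-proof** if $\varphi_i(R)\,R_i\,\varphi_i(R_i',R_{-i})$ for all $i$, $R$, and $R_i'$. Otherwise, it is *manipulable*. Given $R_{-i}$, the **menu** of $i$ under $\varphi$ is the set of objects that she obtains by some report. A strategy-proof mechanism gives each individual the best object in her menu. In a *serial dictatorship*, individuals take turns in a fixed order, each choosing the best object that is feasible given the earlier choices. Serial dictatorships are efficient and strategy-proof.

Following Grigoryan and Möller (2024), an **announcement** $\Pi$ assigns a nonempty set $\Pi(R)\subseteq X$ to each problem. It is **fully transparent** if all these sets are singletons, and **opaque** otherwise. We call $\Pi$ *efficient* if, for every $R$, all outcomes in $\Pi(R)$ are efficient at $R$.

A *ranking* is a linear order $\succ$ over $X$. It **induces** the mechanism that selects the $\succ$-best element of $\Pi(R)$ at each $R$. The **reliability** $\rho(\Pi)$ is the fraction of the $|X|!$ rankings that induce a strategy-proof mechanism. The announcement is **safe** if $\rho(\Pi)=1$.

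For $x\in X$ and $D\subseteq I$, let
$$X(x,D)=\{z_D : z\in X,\ z_j=x_j \text{ for all } j\notin D\}.$$
These are the assignments that remain feasible for $D$ when everyone else is assigned as in $x$. We say that $X$ has a **binary conflict** if, for some $x$, $D$, and distinct objects $a,b$,
$$X(x,D)\subsetneq\{a,b\}^D \qquad\text{and}\qquad |X(x,D)|\ge2 .$$
This requires $|D|\ge2$. In words, the members of $D$ are down to two objects and cannot choose between them independently. House allocation, where the $n$ individuals receive distinct objects, has a binary conflict exactly when $|O|=n$. Voting has one exactly when $|O|=2$.

## 3 Main Result

Binary conflicts determine whether an efficient announcement can safely leave anything open.

**Theorem 1.**

*(a) If $X$ has a binary conflict, then some efficient opaque announcement is safe.*

*(b) If $X$ has no binary conflict, then $\rho(\Pi)\le 2/3$ for every efficient opaque announcement $\Pi$. For every $n\ge3$, equality holds for some such $X$ and $\Pi$.*

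The proof uses three lemmas. For outcomes $x,y$, call individual $i$ **moved** if $x_i\ne y_i$. Let $\delta(x,y)\in\mathbb R^{I\times O}$ be the matrix with entry $1$ at $(i,x_i)$ and $-1$ at $(i,y_i)$ for each moved $i$, and zeros elsewhere. Two distinct mechanisms $\varphi,\psi$ are **neighbors** if $\delta(\varphi(R),\psi(R))$ is the same matrix at all problems where they disagree.

**Lemma 1.** *Let $\varphi,\psi$ be strategy-proof neighbors with $\varphi_i(R)=a$, $\psi_i(R)=b$, and $a\,P_i\,b$. Then the menu of $i$ under $\psi$ is $\{b\}$. Moreover, $\varphi$ and $\psi$ disagree at $(R_i',R_{-i})$ whenever $a\,P_i'\,b$.*

*Proof.* Object $a$ is in her menu under $\varphi$ but not under $\psi$. Take any $c$ in her menu under $\psi$, and let her report $a$ first and $c$ second. Then $\varphi$ gives her $a$ and $\psi$ gives her $c$. The mechanisms disagree, so $c=b$ because they are neighbors.

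Next, take any $c\ne b$ in her menu under $\varphi$, and let her report $c$ first. The mechanisms again disagree, so $c=a$. Hence her menu under $\varphi$ is $\{a\}$ or $\{a,b\}$, which gives the second claim. ∎

Consider distinct outcomes $x,y$, and let $D$ be the set of moved individuals. We single out two ways in which they can differ.

- They form an **exchange** at $R$ if, for some objects $a,b$, all members of $D$ prefer $a$ to $b$, outcome $x$ gives $a$ to half of $D$ and $b$ to the other half, and $y$ reverses the halves.
- They form a **switch** if $|D|\ge2$, each of $x$ and $y$ is constant on $D$, and $X(x,D)=\{x_D,y_D\}$.

An exchange settles who gets a contested object. A switch settles a collective yes-or-no question, such as whether to run a course that just meets its minimum enrollment.

**Lemma 2.** *Let $\varphi,\psi$ be efficient and strategy-proof neighbors that disagree at $R$. Then $X$ has a binary conflict. Moreover, there is a problem $R^*$ at which $\varphi(R^*)$ and $\psi(R^*)$ form an exchange or a switch, and each moved individual compares her two objects as she does at $R$.*

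*Proof.* Let $D$ be the set of moved individuals. Let $A\subseteq D$ contain those who, at $R$, prefer their object under $\varphi$, and let $B=D\setminus A$. Both sets are nonempty, since both outcomes are efficient.

One at a time, let each member of $D$ rank the worse of her two objects last and the better one second to last. By Lemma 1, the mechanisms disagree after each step. Call the final problem $R^*$, and put $x=\varphi(R^*)$ and $y=\psi(R^*)$. Let $Z$ be the set of outcomes that agree with $x$ outside $D$. For every $z\in Z$,
$$z_i\ne y_i \text{ for all } i\in A \implies z=x, \tag{1}$$
$$z_j\ne x_j \text{ for all } j\in B \implies z=y. \tag{2}$$
Indeed, under the premise of (1), everyone weakly prefers $z$ to the efficient outcome $x$ at $R^*$. The argument for (2) is symmetric.

Permuting the objects of $B$ in $x$ preserves the premise of (1). Hence $x$ is constant on $B$, say equal to $b$. Likewise, $y$ equals a constant $b'$ on $A$. Permuting the objects of $A$ in $x$ therefore also preserves the premise of (1), so $x$ equals a constant $a\ne b'$ on $A$. Likewise, $y$ equals a constant $a'\ne b$ on $B$.

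**Case 1.** $b=b'$.

By symmetry, assume $|A|\ge|B|$. Permute $x$ within $D$ so that all of $B$ receives $a$. By (2), the result is $y$. Thus $a'=a$, and counting the copies of $b$ gives $|A|=|B|$. So $x,y$ form an exchange.

Take $i\in A$ and $j\in B$. The set $X(x,\{i,j\})$ contains $(a,b)$ and $(b,a)$. By (1), each of its elements other than $(a,b)$ has first entry $b$. By anonymity, each element other than $(b,a)$ has second entry $b$. The only further element it can have is $(b,b)$, so it is a binary conflict.

**Case 2.** $b\ne b'$.

Swapping, in $x$, the objects of a member of $A$ and a member of $B$ preserves the premise of (1). Hence $a=b$, and likewise $a'=b'$. Thus $x$ equals $b$ on all of $D$, and $y$ equals $b'$ on all of $D$.

Take $z\in Z$. Either at least $|A|$ entries of $z_D$ differ from $b'$, or at least $|B|$ entries differ from $b$. In the first case, some permutation of $z$ within $D$ equals $x$ by (1), and so $z=x$. In the second case, $z=y$ by (2). Hence $x,y$ form a switch, and $X(x,D)$ is a binary conflict. ∎

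Call an opaque announcement a **star** with center $x$ if each of its non-singleton sets is a pair containing $x$.

**Lemma 3.** *For every opaque $\Pi$, there is a star $\Pi'$ with $\Pi'(R)\subseteq\Pi(R)$ for all $R$ and $\rho(\Pi')\ge\rho(\Pi)$.*

*Proof.* Let $U$ be the union of the non-singleton sets of $\Pi$. Only the planner's ranking of $U$ matters. For $x\in U$, obtain $\Pi^x$ by deleting $x$ from every non-singleton set.

Draw a ranking uniformly. Conditional on $x$ being last in $U$, the ranking of $U\setminus\{x\}$ is uniform, and the same mechanism is induced under $\Pi$ and $\Pi^x$. Hence $\rho(\Pi)$ is the average of $\rho(\Pi^x)$ over $x\in U$.

If $\Pi$ is not a star, then every $\Pi^x$ is opaque. Replace $\Pi$ by the most reliable one and repeat. The set $U$ shrinks at each step, so we reach a star. ∎

In a star with center $x$, fix the ranking of the $K\ge1$ outcomes that are paired with $x$. Let $\varphi^k$ be the mechanism induced when $x$ is ranked above exactly $k$ of them. We call $\varphi^0,\dots,\varphi^K$ a **chain**. Its members are distinct, and they are conditionally equally likely under a uniform ranking. Consecutive members are neighbors. For $k>l$, the mechanism $\varphi^k$ selects $x$ wherever it disagrees with $\varphi^l$.

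*Proof of Theorem 1.* **Part (a).** Take a binary conflict $X(x,D)$ over $a,b$, and let $m=|D|$. By anonymity, it is described by the set $Q\subsetneq\{0,\dots,m\}$ of feasible numbers of copies of $a$. We first reduce it to one of two forms.

(i) Suppose that $Q$ has successive elements $p<p'$ with $p'-p\ge2$. Fix $p$ members of $D$ at $a$ and $m-p'$ members at $b$. The remaining members can all receive $a$ or all receive $b$, and nothing else is feasible.

(ii) Otherwise, $Q$ is an interval. Renaming $a$ and $b$ if necessary, its largest element $p$ satisfies $1\le p<m$. Fix $p-1$ members at $a$ and $m-p-1$ members at $b$. The two remaining members can receive $(a,b)$ and $(b,a)$, but not $(a,a)$.

Redefine $x$ and $D$ accordingly, and call two members of $D$ individuals $1$ and $2$. Let $u$ and $v$ be the two feasible outcomes just described, in the order listed. Among the outcomes agreeing with $x$ outside $D$, only $u$ gives $u_1$ to individual $1$, and only $v$ gives $v_2$ to individual $2$.

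Let $\varphi$ be a serial dictatorship in which the individuals outside $D$ choose first, followed by $1$ and then $2$. Let $F$ be the nonempty set of problems at which the outsiders choose as in $x$, $u_1\,P_1\,v_1$, and $v_2\,P_2\,u_2$. On $F$, the mechanism $\varphi$ selects $u$. Let $\psi$ select $v$ on $F$ and agree with $\varphi$ elsewhere. It is efficient, since on $F$ it coincides with the serial dictatorship in which $1$ and $2$ trade places.

We check that $\psi$ is strategy-proof. Outsiders always get the same objects as under $\varphi$. If they do not choose as in $x$, the members of $D$ face $\varphi$ too, so suppose that they do.

- If $2$ prefers $v_2$ to $u_2$, then $1$ gets $v_1$ whatever she reports. Otherwise, $1$ faces $\varphi$.
- If $1$ prefers $u_1$ to $v_1$, then $2$ gets whichever of $u_2,v_2$ she ranks higher. Otherwise, $2$ faces $\varphi$.
- Further members of $D$ exist only in form (i), where their reports have no effect.

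Finally, let $\Pi(R)=\{\varphi(R),\psi(R)\}$. Its only non-singleton set is $\{u,v\}$, so every ranking induces $\varphi$ or $\psi$. Hence $\Pi$ is efficient, opaque, and safe.

**Part (b).** By Lemma 3, we may assume that $\Pi$ is an efficient star. By Lemma 2, no two consecutive members of a chain are both strategy-proof. The fraction of strategy-proof members is therefore at most
$$\frac{\lceil (K+1)/2\rceil}{K+1}\le\frac23 .$$
Averaging over chains gives the bound.

For equality, let $n\ge3$ and consider a room that can be shared or booked exclusively. The objects are exclusive use $e$, shared use $s$, and no use $\emptyset$. The outcomes are all of $\{s,\emptyset\}^I$, together with those in which one individual gets $e$ and the others get $\emptyset$. For $|D|\ge2$, the set $X(x,D)$ is a singleton, equals $\{s,\emptyset\}^D$, or involves three objects. So there is no binary conflict.

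Let $\varphi$ be a serial dictatorship with individual $1$ first. Let $F$ contain the problems at which $1$ ranks $e$ first and all others prefer $s$ to $\emptyset$. On $F$, the mechanism $\varphi$ selects $x=(e,\emptyset,\dots,\emptyset)$. Let $\psi$ agree with $\varphi$ outside $F$. On $F$, let it select whichever of $y=(s,s,\dots,s)$ and $z=(\emptyset,s,\dots,s)$ individual $1$ prefers.

This selection is efficient. It gives everyone her better object in $\{s,\emptyset\}$, and any exclusive booking leaves some $j\ne1$ with $\emptyset$.

The mechanism $\psi$ is also strategy-proof. Given the reports of the others, either no report of an individual leads into $F$, so that she faces $\varphi$, or she receives whichever of $s,\emptyset$ she ranks higher.

Under $\Pi(R)=\{\varphi(R),\psi(R)\}$, a ranking induces $\varphi$ if $x$ is first among $x,y,z$, and $\psi$ if $x$ is last. Thus $\rho(\Pi)\ge2/3$. ∎

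The next result limits how much can be left open when safe discretion exists.

**Theorem 2.** *Let $\Pi$ be efficient and safe, and let $|\Pi(R)|\ge2$. Any two outcomes in $\Pi(R)$ form an exchange at $R$ or a switch. Moreover, there are two objects $a,b$ such that every individual whose object varies over $\Pi(R)$ receives only $a$ or $b$.*

*Proof.* Take distinct $x,y\in\Pi(R)$. Consider a ranking with $x$ first and $y$ second, and the ranking obtained by interchanging them. The induced mechanisms disagree exactly where both $x$ and $y$ are announced, and there they select $x$ and $y$, respectively. They are efficient and strategy-proof neighbors, so Lemma 2 gives the first claim.

In particular, $\{x_i,y_i\}$ is the same for all moved $i$. Call this set the *label* of the pair $x,y$. For the second claim, it suffices to show that the three pairs in any triple $x,y,z\in\Pi(R)$ have the same label.

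Suppose someone receives three different objects $a,b,c$ at $x,y,z$. Then the three labels are distinct, so nobody receives exactly two different objects. Hence all three pairs move the same set $D$, and each $j\in D$ has $x_j\in\{a,b\}\cap\{a,c\}=\{a\}$. Thus $x,y$ do not form an exchange. They do not form a switch either, since $z_D\in X(x,D)$. This contradicts the first claim.

So everyone receives at most two different objects. An individual moved in one pair is then moved in another pair with the same label. Each of the three labels therefore equals one of the other two, and all three coincide. ∎

In house allocation, an efficient and safe announcement can thus leave open at most a single swap between two individuals at each problem. With one spare house, it must be fully transparent.

Theorem 2 also bears on flexible capacities. Suppose that replacing anyone's object by a null object preserves feasibility. Then switches are impossible, since withdrawing a non-null object from one member of $D$ gives a third element of $X(x,D)$. So an announcement that is safe, and efficient relative to $X$, must determine how many individuals receive each object.

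## 4 Other Objectives and Other Properties

Participants may know much more about the planner than safety allows for. Suppose the planner maximizes
$$g(x,R)+\sum_{i\in I}w_{i,x_i}$$
over $x\in\Pi(R)$. The function $g:X\times\mathcal R\to\mathbb R$ is known. It may, for example, measure reported welfare. Only the match weights $w\in\mathbb R^{I\times O}$ are uncertain. For almost every $w$, the maximizer is unique at every problem and defines a mechanism $\varphi^w$.

**Theorem 3.** *Suppose that $X$ has no binary conflict and $\Pi$ is efficient. Let $g$ be arbitrary, and let $W\subseteq\mathbb R^{I\times O}$ be nonempty, open, and convex. If $\varphi^w$ is strategy-proof for almost all $w\in W$, then $\varphi^w$ is the same mechanism for almost all $w\in W$. If, in addition, $W=\mathbb R^{I\times O}$, then $\Pi$ is fully transparent.*

*Proof.* For each $R$ and distinct $x,y\in\Pi(R)$, the planner is indifferent between $x$ and $y$ on the hyperplane
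$$\langle w,\delta(x,y)\rangle=g(y,R)-g(x,R).$$
These hyperplanes cut $W$ into finitely many open cells. On each cell, $\varphi^w$ is a single strategy-proof mechanism. Any two cells are joined by a segment in $W$ that crosses only one distinct hyperplane at a time.

Consider a crossing of a hyperplane $H$. If the selection at some problem changes from $x$ to $y$, then $\delta(x,y)$ is normal to $H$ and points to the side we came from. Nonzero matrices with entries in $\{-1,0,1\}$ that are positive multiples of each other are equal. Hence the mechanisms on the two sides are equal or are neighbors. Lemma 2 rules out neighbors, which proves the first claim.

For the second, take any $x\in\Pi(R)$. It is selected at $R$ on an open set of weights, namely when the entries $w_{i,x_i}$ are large enough and the others are near zero. So $\Pi(R)$ is a singleton. ∎

Many school districts use procedures that are not efficient, so we now weaken that requirement. In **school choice**, $O$ consists of one or more schools and the option $\emptyset$ of remaining unassigned. Each school has a positive capacity, and $X$ consists of the assignments that respect the capacities. Let $q$ be the total number of seats.

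An outcome is **admissible** at $R$ if it is individually rational and non-wasteful. That is, no student prefers $\emptyset$, or a school with a vacant seat, to her assignment. A mechanism or announcement is admissible if all its outcomes are. Efficient outcomes are admissible, and so are stable outcomes for any priorities.

**Theorem 4.** *Consider school choice.*

*(a) If $q<n$, some admissible opaque announcement is safe. If $\Pi$ is admissible and safe and $x,y\in\Pi(R)$ are distinct, then both outcomes fill every seat, and each moved student is unassigned in one of them.*

*(b) If $q\ge n$, then $\rho(\Pi)\le1/2$ for every admissible opaque announcement $\Pi$. The bound is attained whenever some school has fewer than $n$ seats.*

*Proof.* Under an admissible mechanism, every menu contains $\emptyset$, which a student obtains by ranking it first.

**Part (a).** Students other than $1$ and $2$ can fill all seats but one. This leaves $1$ and $2$ in a binary conflict, so Theorem 1(a) gives a safe opaque announcement.

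Now let $\Pi$, $x$, and $y$ be as stated. As in the proof of Theorem 2, there are strategy-proof induced neighbors $\varphi,\psi$ that disagree at $R$ and select $x$ and $y$, respectively, whenever they disagree. Suppose $i$ strictly prefers $x$. By Lemma 1, her menu under $\psi$ is $\{y_i\}$, so $y_i=\emptyset$. By the same lemma, $\psi$ still selects $y$ when she ranks $\emptyset$ last. Hence $y$ fills every seat. The symmetric statements hold for a student who strictly prefers $y$.

Both kinds of student exist. For example, if all moved students preferred $x$, then $x$ would assign more students than $y$, which already fills every seat.

**Part (b).** A student who ranks $\emptyset$ last must be assigned, since the others cannot fill all seats. Therefore,
$$\text{every menu of an admissible mechanism has at least two elements.} \tag{3}$$

By Lemma 3, we may assume that $\Pi$ is a star with center $x$. It suffices to show that each chain has at most one strategy-proof member. Suppose it has two, $\varphi$ and $\psi$, where $\varphi$ selects $x$ whenever they disagree.

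Take any problem $R$ at which they disagree and any moved student $i$. Suppose she prefers $a=\psi_i(R)$ to $x_i$. Then $a$ is not in her menu under $\varphi$. For each $c$ in that menu, reporting $a$ first and $c$ second produces a disagreement, so $c=x_i$. This contradicts (3).

Hence she prefers $x_i$, which is therefore a school outside her menu under $\psi$. If she reports $x_i$ first and $\emptyset$ second, the mechanisms still disagree. Repeat this change as long as some moved student's report is not of this form. No student changes twice, so the process stops.

At the final problem, $\varphi$ selects $x$, while $\psi$ leaves all moved students unassigned and assigns the others as in $x$. Under $\psi$, each moved student's first choice then has a vacant seat. This contradicts admissibility and proves the bound.

For equality, take a school with fewer than $n$ seats and a problem where everyone ranks it first and $\emptyset$ second. Announce a serial dictatorship, but add a second admissible outcome at this problem. Half of the rankings induce the serial dictatorship. ∎

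Part (b) applies, for instance, to deferred acceptance with reserves whose unclaimed seats are open to everyone. If the processing order is left to the planner and matters at some problem, then the announcement is admissible and opaque.

Our last result gives a bound for additive objectives that does not depend on the numbers of students and schools.

**Theorem 5.** *Consider school choice with $q\ge n$, and let $\Pi$ be admissible and opaque. Let $g=0$, and let the weights $w_{i,o}$ be independent standard normal variables. Then $\varphi^w$ is strategy-proof with probability at most $\sqrt3/2$.*

*Proof.* Let $\mathcal M$ be the set of strategy-proof mechanisms $\varphi$ with $\varphi(R)\in\Pi(R)$ for all $R$. With $\|\cdot\|$ the Euclidean norm, define for $\varphi\in\mathcal M$
$$N_\varphi=\left\{\frac{\delta(\varphi(R),y)}{\|\delta(\varphi(R),y)\|}: R\in\mathcal R,\ y\in\Pi(R)\setminus\{\varphi(R)\}\right\},$$
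$$C_\varphi=\{w:\langle w,\nu\rangle>0\text{ for all }\nu\in N_\varphi\}.$$
Each $N_\varphi$ is finite, and it is nonempty because $\Pi$ is opaque. The cone $C_\varphi$ consists of the weights that induce $\varphi$ without ties, so these cones are disjoint. Let $G$ be their union and $\gamma$ the standard Gaussian measure. We must show that $\gamma(G)\le\sqrt3/2$. The idea is that the cones lie far enough apart for a compressed copy of $G$ to fit outside $G$.

**Step 1.** *For distinct $\varphi,\psi\in\mathcal M$, there are $\nu_1,\nu_2\in N_\varphi$ with $-\nu_1,-\nu_2\in N_\psi$ and $\langle\nu_1,\nu_2\rangle\le1/2$.*

Take a problem $R$ at which they disagree. Let $d=\delta(\varphi(R),\psi(R))$, and let $D$ be the set of moved students. For $i\in D$, let $a_i$ be the better and $b_i$ the worse of her two assignments.

We modify the problem repeatedly. Suppose that some $i\in D$ currently receives $\varphi_i(R)$ from $\varphi$ and $\psi_i(R)$ from $\psi$. Change her report to one with $a_i$ first and $b_i$ last. By (3), she never receives $b_i$ again, so no student is picked twice. In particular, she still reported $R_i$ when she was picked. At that moment, $a_i$ was therefore in exactly one of her two menus, so the mechanisms still disagree after her change.

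The process stops at a problem $R'$ with $d'=\delta(\varphi(R'),\psi(R'))\ne0$. Let $D'$ be the set of students moved there. No nonzero row of $d$ equals the corresponding row of $d'$. So each student in $D\cap D'$ contributes at most $1$ to $\langle d,d'\rangle$, and the others contribute $0$. Hence
$$\langle d,d'\rangle\le|D\cap D'|\le\sqrt{|D|\,|D'|}=\tfrac12\|d\|\,\|d'\|.$$
Normalizing $d$ and $d'$ gives $\nu_1$ and $\nu_2$.

**Step 2.** *For $w\in C_\varphi$, let $t(w)=\min_{\nu\in N_\varphi}\langle w,\nu\rangle$. If $w,w'\in G$ lie in different cones, then*
$$\|w-w'\|\ge\frac{2}{\sqrt3}\,\big(t(w)+t(w')\big). \tag{4}$$

Let $w\in C_\varphi$ and $w'\in C_\psi$, and take $\nu_1,\nu_2$ from Step 1. Then $\|\nu_1+\nu_2\|\le\sqrt3$, so
$$2\big(t(w)+t(w')\big)\le\langle w-w',\nu_1+\nu_2\rangle\le\sqrt3\,\|w-w'\|.$$

**Step 3.** *We map almost all of $G$ injectively into its complement.*

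Fix $0<\kappa<2/\sqrt3-1$. For almost every $w\in G$, the minimum defining $t(w)$ is attained at a unique vector $\nu(w)$. For such $w$, put
$$T(w)=w-(1+\kappa)\,t(w)\,\nu(w).$$
Let $w\in C_\varphi$. Then $\langle T(w),\nu(w)\rangle=-\kappa\,t(w)<0$, so $T(w)\notin C_\varphi$. Also, $\|T(w)-w\|<(2/\sqrt3)\,t(w)$. By (4), $T(w)$ lies in no other cone, and points of different cones have different images.

It remains to check injectivity within $C_\varphi$. Let $p=w-t(w)\nu(w)$. For every $\nu\in N_\varphi$, we have $\langle p,\nu\rangle\ge\langle w,\nu\rangle-t(w)\ge0$, so $p$ lies in the closure of $C_\varphi$. This closure is contained in the half-space $\{v:\langle v,\nu(w)\rangle\ge0\}$, and $p$ is the point of that half-space nearest to $T(w)$. Thus $p$ is the unique point of the closure nearest to $T(w)$. So $T(w)$ determines $p$, and hence also $w=p+(p-T(w))/\kappa$.

**Step 4.** *We compare measures.*

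Up to a null set, $G$ splits into finitely many open pieces on which $\varphi$ and $\nu(w)$ are constant. On such a piece $E$, the map $T$ is linear. It multiplies the component along $\nu(w)$ by $-\kappa$ and fixes the orthogonal component. It therefore multiplies volume by $\kappa$.

Since $\kappa<1$, the map does not increase the norm, and so it does not decrease the Gaussian density. Hence $\gamma(T(E))\ge\kappa\,\gamma(E)$. By Step 3, the images of the pieces are disjoint and lie outside $G$. This gives $1-\gamma(G)\ge\kappa\,\gamma(G)$. Letting $\kappa$ increase to $2/\sqrt3-1$ yields $\gamma(G)\le\sqrt3/2$. ∎

The absence of a binary conflict would not suffice for such a bound. In the room example, the angle between $\delta(x,y)$ and $\delta(x,z)$ is $\theta_n=\arccos(1-\frac1{2n})$. Normal weights put $x$ first or last among $x,y,z$ with probability $1-\theta_n/\pi$, which tends to one.

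## 5 Related Literature

The framework of announcements is due to Grigoryan and Möller (2024), who quantify over all selections and set the planner's preferences aside. Safety is weaker than their guarantee. In the settings they cover, Theorems 1(b) and 4(b) therefore strengthen the impossibility: a manipulable selection is chosen by a planner with a fixed ranking, and by a constant fraction of such planners. Theorem 1(a) shows that the logic of their two-outcome example survives inside larger markets when the planner's ranking is fixed.

The closest earlier results concern voting. The idea of resolving a set of outcomes by a chairperson's unknown ranking appears in Gärdenfors (1979). In that setting, safety corresponds to the strategy-proofness notion of Ching and Zhou (2002), who show that it leaves only constant and dictatorial correspondences. Barberà, Dutta, and Sen (2001) prove a related dictatorship theorem, and Brandt and Lederer (2023) obtain positive results under a weaker notion. Nguyen, Baumeister, and Rothe (2015) study manipulation of a particular family of set-valued allocation rules. We know of no earlier characterization of safety across allocation constraints, and no earlier bound on the fraction of planner objectives that preserve strategy-proofness.

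We follow Root and Ahn (2020) in treating voting and assignment as different feasibility constraints. They characterize the efficient and strategy-proof mechanisms for two individuals, and they turn to group strategy-proofness for more. Our arguments need neither non-bossiness nor a characterization of the mechanisms themselves. Menus are a standard tool (Barberà & Peleg, 1990). The truncation argument in the proof of Theorem 4(b) is borrowed from work on strategy-proof Pareto improvements (Abdulkadiroğlu, Pathak, & Roth, 2009; Erdil, 2014; Alva & Manjunath, 2019).

Planners with objectives also appear in the literatures on limited commitment (Bester & Strausz, 2001) and credibility (Akbarpour & Li, 2020; Sirguiado & Xie, 2026). The former studies optimal contracts for a given objective, and the latter studies undetectable departures from an announced mechanism. Our planner never departs from its announcement, and the uncertainty is about what it wants.

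## 6 Conclusion

Under anonymous constraints and efficiency, a planner with a fixed but unknown ranking can safely be left to settle conflicts over two objects, and nothing else. Where there are no such conflicts, any opacity produces a manipulable mechanism for at least a third of the rankings. We do not know whether the constant $\sqrt3/2$ for additive objectives in school choice is the best possible. We also leave open the corresponding dichotomy for constraints that depend on the identities of the individuals.

## References

Abdulkadiroğlu, A., Pathak, P. A., & Roth, A. E. (2009). Strategy-proofness versus efficiency in matching with indifferences: Redesigning the NYC high school match. *American Economic Review*, 99.

Akbarpour, M., & Li, S. (2020). Credible auctions: A trilemma. *Econometrica*, 88.

Alva, S., & Manjunath, V. (2019). Strategy-proof Pareto-improvement. *Journal of Economic Theory*, 181.

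Barberà, S., Dutta, B., & Sen, A. (2001). Strategy-proof social choice correspondences. *Journal of Economic Theory*, 101.

Barberà, S., & Peleg, B. (1990). Strategy-proof voting schemes with continuous preferences. *Social Choice and Welfare*, 7.

Bester, H., & Strausz, R. (2001). Contracting with imperfect commitment and the revelation principle: The single agent case. *Econometrica*, 69.

Brandt, F., & Lederer, P. (2023). Characterizing the top cycle via strategyproofness. *Theoretical Economics*, 18.

Ching, S., & Zhou, L. (2002). Multi-valued strategy-proof social choice rules. *Social Choice and Welfare*, 19.

Dur, U., Kominers, S. D., Pathak, P. A., & Sönmez, T. (2018). Reserve design: Unintended consequences and the demise of Boston's walk zones. *Journal of Political Economy*, 126.

Erdil, A. (2014). Strategy-proof stochastic assignment. *Journal of Economic Theory*, 151.

Gärdenfors, P. (1979). On definitions of manipulation of social choice functions. In J.-J. Laffont (Ed.), *Aggregation and revelation of preferences*. North-Holland.

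Grigoryan, A., & Möller, M. (2024). Robust market design with opaque announcements. arXiv preprint.

Nguyen, N.-T., Baumeister, D., & Rothe, J. (2015). Strategy-proofness of scoring allocation correspondences for indivisible goods. *Proceedings of IJCAI 2015*.

Root, J., & Ahn, D. S. (2020). Incentives and efficiency in constrained allocation mechanisms. arXiv:2006.06776.

Sirguiado, C. J., & Xie, J. (2026). Credibility in school choice. arXiv:2608.29597.
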